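# Truncated Random Measures via a One-Step Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing with a completely random measure (CRM) usually means cutting off a sequential representation of it after finitely many steps. Campbell, Huggins, How and Broderick bounded the total variation error that this causes in the distribution of the data. We give an elementary proof of their main theorem, the bound for series representations, with the same constants and slightly weaker hypotheses. The proof rests on one explicit antiderivative. It needs neither the differential equation of the original argument nor the Poisson process theorems used in later ones. We also prove the three companion theorems, for superposition representations and normalized CRMs, without the Gumbel-max construction. All proofs are self-contained.

## 1. Introduction

A collection of images is composed from some stock of objects, and a collection of documents from some stock of topics. The size of the stock is rarely known, and more of it comes into view as data accumulate. Bayesian nonparametric models allow for this by positing infinitely many traits $\psi_k$ with random weights $\theta_k$, often gathered into a *completely random measure* (CRM) $\Theta=\sum_k\theta_k\delta_{\psi_k}$ (Kingman, 1967). To compute with such a model, one can generate the atoms in sequence and stop after $K$ steps. One then needs to know how much this *truncation* changes the distribution of the data.

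The question was first answered one model at a time: for stick-breaking priors (Ishwaran and James, 2001), the beta process (Doshi-Velez et al., 2009; Paisley et al., 2012), and the gamma process (Roychowdhury and Kulis, 2015). Campbell et al. (2019) answered it in general. Their main theorem concerns *series representations*, in which the weights are dependent. Three companion theorems treat *superposition representations* and the normalized versions of both classes.

Their proof for series representations follows Banjevic et al. (2002). It derives an integral equation for the probability that no atom is used, converts it to a differential equation, solves this with a condition at infinity, and inducts on $K$. Later work regards the discarded atoms as a Poisson process conditionally on an arrival time (Lee et al., 2019; Li and Campbell, 2020; Zhu et al., 2020). The shortest route to the theorem that we know is through Zhu et al. (2020, Section 3.2). They obtain the required probability by restarting the Poisson process, applying the marking theorem, and computing a void probability. For normalized measures, both Campbell et al. (2019) and Li and Campbell (2020) use an infinite Gumbel-max lemma and compute the laws of maxima of perturbed log-weights.

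We make two contributions.

1. We prove the series theorem directly from the independent exponential variables that define the representation. A single integral shows that a finite product over the discarded atoms, multiplied by one correction factor, keeps the same mean when another atom is included. No theorem about point processes is used.
2. We obtain the normalized theorems from the same product formulas that give the unnormalized ones. No Gumbel variables, maxima, or auxiliary point processes are needed.

Several ingredients are not ours. The coupling inequality is classical (Lindvall, 1992), and the formula $1/x=\int_0^\infty e^{-tx}dt$ is a standard tool for normalized measures (James et al., 2009). The conclusion of Lemma 4.2 is a form of the Poisson generating functional (Kingman, 1993). The corrected product in its proof is the exponential martingale of a point process (Brémaud, 1981), read at the arrival times. The uses of Jensen's inequality, the treatment of the retained atoms in Theorem 5.2, and the substance of the proof of Theorem 4.4 follow Campbell et al. (2019).

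Sections 2 and 3 fix the model and the representations. Sections 4 and 5 state the bounds, and Section 6 compares the available proofs. Complete proofs are in Appendices A and B.

## 2. Background

### 2.1. CRMs and truncation

Let $\nu$ be a measure on $(0,\infty)$ with infinite total mass and $\int\min(1,\theta)\,\nu(d\theta)<\infty$. We write $\Theta=\sum_k\theta_k\delta_{\psi_k}\sim\mathrm{CRM}(\nu)$ when the nonzero weights form a Poisson process with rate measure $\nu$, and the traits $\psi_k\in\Psi$ are i.i.d. and independent of the weights. The conditions on $\nu$ are the usual ones under which $0<\Theta(\Psi)<\infty$ almost surely. By the definition of a rate measure,

$$
\mathbb E\sum_k a(\theta_k)=\int a\,d\nu\qquad\text{for measurable }a\ge0\text{ with }a(0)=0. \tag{2.1}
$$

Let $h(\cdot\mid\theta)$ be a probability mass function on $\{0,1,2,\dots\}$, and let $f(\cdot\mid\cdot)$ be a conditional density. Given the atoms, $N$ observations are generated by conditionally independent draws:

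$$
x_{nk}\sim h(\cdot\mid\theta_k),\qquad X_n=\sum_kx_{nk}\delta_{\psi_k},\qquad Y_n\sim f(\cdot\mid X_n).
$$

Put $\pi(\theta)=h(0\mid\theta)$. A term of weight zero is not an atom and receives no counts, so $\pi(0)=1$, as in Campbell et al. (2019). We make their assumption that $\int(1-\pi)\,d\nu<\infty$, which gives

$$
\int(1-\pi^N)\,d\nu\le N\int(1-\pi)\,d\nu<\infty. \tag{2.2}
$$

A truncation $\Theta_K$ retains finitely many terms of $\Theta$ and discards the others. We write $Z_{1:N}$ for the counterpart of $X_{1:N}$ under $\Theta_K$. The marginal densities of the observations under $\Theta$ and $\Theta_K$ are $p_{N,\infty}$ and $p_{N,K}$. The truncation error is $\frac12\|p_{N,\infty}-p_{N,K}\|_1$.

### 2.2. The gamma-Poisson process

Our example is the gamma process, $\nu(d\theta)=\gamma\lambda\,\theta^{-1}e^{-\lambda\theta}d\theta$ with $\gamma,\lambda>0$. We pair it with the Poisson likelihood, for which $\pi(\theta)=e^{-\theta}$.

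## 3. Sequential representations

### 3.1. Series representations

Let $E_1,E_2,\ldots\sim\mathrm{Exp}(1)$ and $V,V_1,V_2,\ldots\sim g$ be independent, where $g$ is any distribution. Set $\Gamma_0=0$ and $\Gamma_k=E_1+\dots+E_k$, so that $\Gamma_k\sim\mathrm{Gam}(k,1)$ for $k\ge1$. A *series representation* of $\Theta\sim\mathrm{CRM}(\nu)$ and its truncation have the form

$$
\theta_k=\tau(V_k,\Gamma_k),\qquad \Theta=\sum_{k=1}^\infty\theta_k\delta_{\psi_k},\qquad\Theta_K=\sum_{k=1}^K\theta_k\delta_{\psi_k},
$$

with $\tau\ge0$ measurable. This covers the inverse-Lévy, Bondesson, thinning, and rejection representations (Ferguson and Klass, 1972; Bondesson, 1982; Rosiński, 2001). Campbell et al. (2019) also assume that $\tau(v,u)\to0$ as $u\to\infty$ for $g$-almost every $v$. We do not need this.

We write $\mathbb E_m$ for expectation over $(E_k,V_k)_{k>m}$ with the first $m$ pairs held fixed.

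### 3.2. Superposition representations

Let $\nu=\sum_{k\ge1}\nu_k$, where $\nu_k$ has finite mass $\eta_k$. A *superposition representation* and its truncation have the form

$$
\Theta=\sum_{k=1}^\infty\sum_{i=1}^{C_k}\theta_{ki}\delta_{\psi_{ki}},\qquad
\Theta_K=\sum_{k=1}^K\sum_{i=1}^{C_k}\theta_{ki}\delta_{\psi_{ki}},
$$

with $C_k\sim\mathrm{Poiss}(\eta_k)$ and $\theta_{ki}\sim\nu_k/\eta_k$ all independent. A block with $\eta_k=0$ is empty. The discarded blocks have rate measure $\nu_K^+=\sum_{k>K}\nu_k$.

## 4. Truncation analysis

The full and truncated models can share their counts on the retained atoms. They then agree unless a discarded atom is used. Proofs for this section are in Appendix A.

**Lemma 4.1 (CRM coupling).** *For either class of representation, let $\varepsilon_{N,K}$ be the probability that some discarded atom has a nonzero count in one of $X_1,\dots,X_N$. Then*

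$$
\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le\varepsilon_{N,K}=1-\mathbb E\prod_{k\ \mathrm{discarded}}\pi(\theta_k)^N .
$$

### 4.1. Series representations

It remains to find the mean of a product over the discarded atoms. We allow a general factor $\phi$, since Section 5 needs a different one.

**Lemma 4.2 (Tail products).** *Let $\phi:[0,\infty)\to[0,1]$ be measurable, with $\phi(0)=1$ and $\int(1-\phi)\,d\nu<\infty$. For a series representation, define*

$$
r(u)=\mathbb E\,\phi(\tau(V,u)),\qquad Q(s)=\int_s^\infty(1-r(u))\,du .
$$

*Then $Q$ is bounded and decreases to $0$, and for every $K\ge0$,*

$$
\mathbb E_K\prod_{k>K}\phi(\theta_k)=e^{-Q(\Gamma_K)} .
$$

The lemma holds because $r(u)e^{-u-Q(u)}$ is the derivative of $-e^{-u-Q(u)}$. Taking $\phi=\pi^N$ gives the main theorem (Campbell et al., 2019, Section 4.1).

**Theorem 4.3 (Series truncation error).** *For a series representation, all $N\ge1$ and all $K\ge0$,*

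$$
0\le\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le\varepsilon_{N,K}\le1-e^{-B_{N,K}}\le1,
$$

*where*

$$
B_{N,K}=\int_0^\infty\Big(1-\mathbb E\big[\pi(\tau(V,u+\Gamma_K))^N\big]\Big)\,du .
$$

*For each $N$, $B_{N,K}\to0$ as $K\to\infty$.*

**Example (Gamma-Poisson process).** The representation of Bondesson (1982) has $\tau(v,u)=ve^{-u/c}$, with $c=\gamma\lambda$ and $V$ exponential of rate $\lambda$. For $\phi(\theta)=e^{-N\theta}$,

$$
r(u)=\frac1{1+Ne^{-u/c}/\lambda},\qquad Q(s)=c\log\big(1+Ne^{-s/c}/\lambda\big)\le N\gamma e^{-s/c}.
$$

Hence $B_{N,K}=\mathbb E\,Q(\Gamma_K)\le N\gamma\,(c/(1+c))^K$, in agreement with Campbell et al. (2019).

### 4.2. Superposition representations

Here the blocks are independent, so the mean in Lemma 4.1 factors. This gives the bound of Campbell et al. (2019, Section 4.2).

**Theorem 4.4 (Superposition truncation error).** *For a superposition representation, all conclusions of Theorem 4.3 hold with*

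$$
B_{N,K}=\int\big(1-\pi(\theta)^N\big)\,\nu_K^+(d\theta).
$$

## 5. Normalized truncation analysis

Let $S=\Theta_K(\Psi)$ be the retained mass and $T=\Theta(\Psi)-S$ the discarded mass. The normalized measures are $\Xi=\Theta/(S+T)$ and $\Xi_K=\Theta_K/S$. The event $S=0$ can have positive probability, and on it we let $\Xi_K$ be any fixed distribution.

In this section the $X_n$ are i.i.d. draws from $\Xi$ and the $Z_n$ are i.i.d. draws from $\Xi_K$. Observations are generated from them through $f$, and $p_{N,\infty}$ and $p_{N,K}$ again denote the marginal densities. The error is controlled by the mean fraction of mass that is discarded. Proofs are in Appendix B.

**Lemma 5.1 (Normalized coupling).** *For either class of representation, let $B_K=\mathbb E[T/(S+T)]$. Then*

$$
0\le\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le1-(1-B_K)^N\le1,\qquad\lim_{K\to\infty}B_K=0. \tag{5.1}
$$

*The same upper bound holds for the probability that some $X_n$ is drawn from a discarded atom. Moreover,*

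$$
B_K=\int_0^\infty\mathbb E\big[e^{-tS}\,Te^{-tT}\big]\,dt. \tag{5.2}
$$

Evaluating (5.2) gives the two theorems of Campbell et al. (2019, Sections 5.1 and 5.2).

### 5.1. Series representations

**Theorem 5.2 (Normalized series truncation error).** *Let $J(u,t)=\mathbb E\,e^{-t\tau(V,u)}$. For a series representation and $K\ge1$, (5.1) holds with*

$$
B_K=\mathbb E\int_0^\infty J(\Gamma_K,t)\left(\int_0^1J(\Gamma_Ku,t)\,du\right)^{K-1}\left(-\frac{d}{dt}\,e^{\int_0^\infty(J(u+\Gamma_K,t)-1)\,du}\right)dt .
$$

### 5.2. Superposition representations

**Theorem 5.3 (Normalized superposition truncation error).** *For a superposition representation, (5.1) holds with*

$$
B_K=\int_0^\infty\left(\int\theta e^{-t\theta}\,\nu_K^+(d\theta)\right)e^{\int(e^{-t\theta}-1)\,\nu(d\theta)}\,dt .
$$

### 5.3. Hyperpriors

Suppose the representation depends on a random hyperparameter $\Phi$. By the triangle inequality, the error is at most the mean of the error given $\Phi$. The functions $1-e^{-b}$ on $[0,\infty)$ and $1-(1-b)^N$ on $[0,1]$ are concave. So all four upper bounds remain valid with $B_{N,K}$ or $B_K$ replaced by its mean over $\Phi$.

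## 6. Discussion

The table lists what each argument uses for series representations.

| Step | Campbell et al. (2019) | Later work | This paper |
|---|---|---|---|
| Mean of the tail product | Integral equation, differential equation, condition at infinity, induction on $K$ | Restarted Poisson process, marking theorem, void probability (Zhu et al., 2020) | One integral, iterated |
| Normalization | Infinite Gumbel-max lemma, Poisson mapping, laws of two maxima | The same method (Li and Campbell, 2020) | Formula (5.2) and the same tail product |

Our one-step identity, (A.2) below, has the form of the integral equation that Campbell et al. (2019) derive for an unknown probability. We check it for an explicit function and iterate. As a result, nothing has to be shown about the regularity of an unknown function, its value at infinity, or the uniqueness of a solution.

The marking argument is also brief on the page, but its work is done by the theorems it cites: that exponential gaps produce a Poisson process, and that marking preserves the Poisson property. For a reader who takes those theorems as given, it is about as long as ours, and the gain for Theorem 4.3 is that they are no longer needed. For the normalized theorems, our proof is shorter even for that reader.

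## Appendix A. Proofs of CRM truncation bounds

### A.1. Coupling

**Proof of Lemma 4.1.** Let $L_x(y)=\prod_nf(y_n\mid x_n)$, a probability density in $y=y_{1:N}$. Writing $X=X_{1:N}$ and $Z=Z_{1:N}$, we have $p_{N,\infty}=\mathbb EL_X$ and $p_{N,K}=\mathbb EL_Z$. So if $X$ and $Z$ are built on one probability space and agree on an event $A$, then

$$
\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le\tfrac12\,\mathbb E\|L_X-L_Z\|_1\le1-\mathbb P(A). \tag{A.1}
$$

Take $Z_n=\sum_{k\ \mathrm{retained}}x_{nk}\delta_{\psi_k}$, which has the required law. Let $A$ be the event that all counts on discarded atoms vanish. Given the atoms, the counts are independent, so $A$ has conditional probability $\prod_{k\ \mathrm{discarded}}\pi(\theta_k)^N$. ∎

### A.2. Series representation truncation

**Proof of Lemma 4.2.** The densities $u^{k-1}e^{-u}/(k-1)!$ of the $\Gamma_k$ sum to $1$. By Tonelli's theorem and (2.1),

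$$
Q(0)=\sum_{k\ge1}\mathbb E[1-r(\Gamma_k)]=\sum_{k\ge1}\mathbb E[1-\phi(\theta_k)]=\int(1-\phi)\,d\nu<\infty .
$$

Thus $Q$ is bounded and decreases to $0$. It is Lipschitz, with $Q'=r-1$ almost everywhere. So $-e^{-u-Q(u)}$ is Lipschitz on $[0,\infty)$, with derivative $r(u)e^{-u-Q(u)}$ almost everywhere. Integrating over $[s,\infty)$ and multiplying by $e^s$ gives the *one-step identity*

$$
\int_s^\infty r(u)\,e^{-Q(u)}\,e^{-(u-s)}\,du=e^{-Q(s)}\qquad(s\ge0). \tag{A.2}
$$

Under $\mathbb E_m$, the variable $\Gamma_{m+1}$ has density $e^{-(u-\Gamma_m)}$ on $u>\Gamma_m$, and $V_{m+1}\sim g$ is independent of it. Hence (A.2) at $s=\Gamma_m$ reads

$$
\mathbb E_m\big[\phi(\theta_{m+1})\,e^{-Q(\Gamma_{m+1})}\big]=e^{-Q(\Gamma_m)} .
$$

Applying this for $m=M-1,M-2,\dots,K$ in turn gives, for every $M>K$,

$$
\mathbb E_K\big[\phi(\theta_{K+1})\cdots\phi(\theta_M)\,e^{-Q(\Gamma_M)}\big]=e^{-Q(\Gamma_K)} .
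$$

As $M\to\infty$, we have $\Gamma_M\to\infty$ almost surely, so $e^{-Q(\Gamma_M)}\to1$. All factors lie in $[0,1]$, and bounded convergence finishes the proof. ∎

**Proof of Theorem 4.3.** By (2.2), Lemma 4.2 applies to $\phi=\pi^N$. For this choice, Tonelli's theorem gives $B_{N,K}=\mathbb E\,Q(\Gamma_K)$. By Lemmas 4.1 and 4.2 and Jensen's inequality,

$$
\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le\varepsilon_{N,K}=1-\mathbb E\,e^{-Q(\Gamma_K)}\le1-e^{-B_{N,K}} .
$$

Since $Q$ is bounded and $Q(\Gamma_K)\to0$ almost surely, $B_{N,K}\to0$. ∎

### A.3. Superposition representation truncation

**Proof of Theorem 4.4.** Let $\phi$ be measurable with values in $[0,1]$. Since $\mathbb Ez^{C_k}=e^{-\eta_k(1-z)}$, conditioning on $C_k$ gives $\mathbb E\prod_{i\le C_k}\phi(\theta_{ki})=e^{-\int(1-\phi)d\nu_k}$. By independence and bounded convergence, any set $I$ of blocks satisfies

$$
\mathbb E\prod_{k\in I}\prod_{i\le C_k}\phi(\theta_{ki})=\exp\Big(-\sum_{k\in I}\int(1-\phi)\,d\nu_k\Big). \tag{A.3}
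$$

With $\phi=\pi^N$ and $I=\{k>K\}$, Lemma 4.1 gives the bound, with $\varepsilon_{N,K}=1-e^{-B_{N,K}}$. By (2.2), $B_{N,K}=\sum_{k>K}\int(1-\pi^N)\,d\nu_k$ is the tail of a convergent series, so it tends to $0$. ∎

## Appendix B. Proofs of normalized truncation bounds

**Proof of Lemma 5.1.** Put $R=T/(S+T)$ and condition on the atoms. Independently for each $n$, choose a term of $\Theta$ with probability proportional to its weight, and let $X_n$ be its trait. If that term is retained, set $Z_n=X_n$. Otherwise draw $Z_n$ afresh from $\Xi_K$. The $Z_n$ are then conditionally i.i.d. with law

$$
\frac{\Theta_K}{S+T}+R\,\Xi_K=\Xi_K,
$$

because $\Theta_K=S\,\Xi_K$, even when $S=0$.

Let $A$ be the event that all $N$ chosen terms are retained. By Jensen's inequality, $\mathbb P(A)=\mathbb E(1-R)^N\ge(1-B_K)^N$, and (A.1) gives the bounds.

The mass $T$ is the tail of an almost surely convergent series, whose sum $S+T$ is positive and does not depend on $K$. So $R\to0$ almost surely, and $B_K\to0$ by bounded convergence. Finally, $R=\int_0^\infty Te^{-t(S+T)}dt$, and Tonelli's theorem gives (5.2). ∎

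Both remaining proofs use the fact that any random variable $T\in[0,\infty]$ satisfies

$$
\mathbb E\big[Te^{-tT}\big]=-\frac d{dt}\,\mathbb E\,e^{-tT}\qquad(t>0), \tag{B.1}
$$

where both integrands are read as $0$ at $T=\infty$. The bound $Te^{-tT}\le1/t$ justifies differentiating under the expectation.

### B.1. Normalized series representation truncation

**Proof of Theorem 5.2.** For $t>0$, Lemma 4.2 applies to $\phi(\theta)=e^{-t\theta}$, because $1-e^{-t\theta}\le\min(1,t\theta)$. Here $r(u)=J(u,t)$. The lemma holds for every $t>0$ and every value of the first $K$ pairs $(E_k,V_k)$, so (B.1) gives

$$
\mathbb E_K\big[Te^{-tT}\big]=-\frac d{dt}\,e^{\int_0^\infty(J(u+\Gamma_K,t)-1)\,du}=:D(\Gamma_K,t).
$$

Since $S$ depends only on the first $K$ pairs,

$$
\mathbb E\big[e^{-tS}\,Te^{-tT}\big]=\mathbb E\Big[\mathbb E\big[e^{-tS}\mid\Gamma_K\big]\,D(\Gamma_K,t)\Big]. \tag{B.2}
$$

Averaging $e^{-tS}$ over $V_1,\dots,V_K$ gives $\prod_{k\le K}J(\Gamma_k,t)$. The vector $(\Gamma_1,\dots,\Gamma_K)$ has density $e^{-u_K}$ on $\{0<u_1<\dots<u_K\}$. So given $\Gamma_K=s$, its first $K-1$ coordinates are uniform on $\{0<u_1<\dots<u_{K-1}<s\}$. A symmetric function has the same average on this set as on the cube $[0,s]^{K-1}$. Therefore

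$$
\mathbb E\big[e^{-tS}\mid\Gamma_K\big]=J(\Gamma_K,t)\left(\int_0^1J(\Gamma_Ku,t)\,du\right)^{K-1}.
$$

Substitute this into (B.2), and (B.2) into (5.2). All factors are nonnegative, so the expectation and the integral over $t$ may be exchanged. ∎

### B.2. Normalized superposition representation truncation

**Proof of Theorem 5.3.** Taking $\phi(\theta)=e^{-t\theta}$ in (A.3) gives

$$
\mathbb E\,e^{-tS}=e^{\sum_{k\le K}\int(e^{-t\theta}-1)\,\nu_k(d\theta)},\qquad
\mathbb E\,e^{-tT}=e^{\int(e^{-t\theta}-1)\,\nu_K^+(d\theta)} .
$$

For $t\ge t_0>0$ we have $\theta e^{-t\theta}\le\min(\theta,1/t_0)$, which is $\nu$-integrable. We may thus differentiate under the integral in the second exponent, and (B.1) gives

$$
\mathbb E\big[Te^{-tT}\big]=\left(\int\theta e^{-t\theta}\,\nu_K^+(d\theta)\right)e^{\int(e^{-t\theta}-1)\,\nu_K^+(d\theta)} .
$$

Since $S$ and $T$ are independent, the integrand in (5.2) is this quantity times $\mathbb E\,e^{-tS}$. The two exponents add up to $\int(e^{-t\theta}-1)\,\nu(d\theta)$. ∎
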